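\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newenvironment{pf}{\par\noindent{Proof\quad}}{\hfill$\Box$\bigskip}
\def\tr{\mathop{\rm tr}\nolimits}
\def\Tr{\mathop{\rm Tr}\nolimits}
\def\Im{\mathop{\rm Im}\nolimits}
\def\Re{\mathop{\rm Re}\nolimits}
\def\R{{\bf R}}
\def\C{{\bf C}}
\def\H{{\cal H}}
\def\n{{\bf n}}

\begin{document}
\begin{center}
{\LARGE\bf Quantum Cram\'er-Rao Type Bound\\[1ex] with a Memory of Finite Dimension}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the first order asymptotic theory of state estimation when the samples arrive one by one and only a $D$-dimensional quantum system is kept between them. For a full rank state with simple spectrum, $O(\log\log(1/\epsilon))$ qubits suffice to come within $\epsilon$ of the collective bound. No finite memory reaches that bound unless no memory is needed. If the weight matrix is announced after the samples have gone, we determine the least dimension asymptotically, including its constant.
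\end{abstract}

\section{Introduction}

An experimenter who receives copies of an unknown state may measure each one on arrival, or may keep quantum information about it for later use. The second choice can give a smaller error, but it needs a quantum memory. We ask how large this memory must be.

The question belongs to the estimation theory of Helstrom \cite{Hel} and Holevo \cite{Hol}. Following Nagaoka \cite{Nag}, Hayashi and Matsumoto \cite{HM} treated the two extreme cases. Without memory, the best first order coefficient of the mean square error with weight $G$ is a bound $C_\theta(G)$, which a two-stage estimator achieves. Joint measurements of long blocks come within any $\epsilon$ of a second bound $C^Q_\theta(G)\le C_\theta(G)$. The adaptive theory was developed further in \cite{GM,Fuj,Mat}, and $C^Q_\theta$ was identified with the Holevo bound in \cite{HM2,KG,YFG,YCH}.

The length $N$ of the blocks has been studied recently. Conlon et al.\ \cite{Con} showed that, at full rank, a gap left by one sample persists for every finite $N$. Aziz, Smerzi and Wang \cite{ASW} proved that, for compatible full rank models, the excess over the Holevo bound is zero or has order exactly $N^{-1}$ or $N^{-1/2}$. Chen \cite{Chen} obtained a general polynomial rate, and an exponential rate for a particular qubit model. The sequential Schur transform \cite{BCZ,CMT} processes a block with $O(\log N)$ qubits. Apart from models with exceptionally fast convergence, these results together give a memory of $O(\log(1/\epsilon))$ qubits. Their lower bounds do not apply to a memory which stays coherent for an unlimited time.

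In this paper we define a bound $C^D_\theta(G)$ for a memory of dimension $D$, and show that one estimator achieves it at every $\theta$. The two bounds of \cite{HM} are the cases $D=1$ and $D\to\infty$. Our main results concern the least number $q(\epsilon)=\log_2 D$ of qubits for which $C^D_\theta(G)\le C^Q_\theta(G)+\epsilon$. Let the state have full rank and eigenvalues $p_1>\dots>p_d$, and put $\kappa=d(d-1)/2$. If $C_\theta(G)>C^Q_\theta(G)$, then
\[
\tfrac13\log_2\ln\ln(1/\epsilon)-O(1)\le q(\epsilon)\le\kappa\log_2\ln(1/\epsilon)+O(1)
\]
(Theorems \ref{gap} and \ref{upper}). The upper bound is exponentially smaller than $\log(1/\epsilon)$. The lower bound extends gap persistence to all sequential measurements, and holds also for degenerate spectra. Our measurement uses $G$ only after the last sample has gone. Among procedures with this property it is optimal for the full model, and the least dimension is asymptotically
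\[
\frac{(\ln(1/\epsilon))^\kappa}{\kappa!\,\prod_{i<j}\ln(p_i/p_j)}
\]
(Theorem \ref{weyl}). When $G$ is known in advance, we do not determine the order of $q(\epsilon)$. For degenerate spectra our upper bound is only $O(\log(1/\epsilon))$.

Several tools come from earlier work. The transfer of a collective state to oscillators appears in \cite{GJK,Tsang}, and the truncation of such oscillators in \cite{YBCH}. The last step of our measurement is Holevo's Gaussian measurement \cite{Hol}. The quantities $F_s$ below are monotone metrics \cite{Petz}, whose relation to the Holevo bound is studied in \cite{Yam,YT}.

\section{Preliminaries}

Let $\{\rho_\theta\,|\,\theta\in\Theta\}$, with $\Theta\subset\R^m$ open, be a $C^2$ family of strictly positive states on $\H=\C^d$. We assume that $\partial_1\rho_\theta,\dots,\partial_m\rho_\theta$ are linearly independent, and that the real symmetric weight $G$ is positive definite. When $\theta$ is fixed we write $\rho=\rho_\theta$, and a linear change of parameters makes $G=I$. For an operator $O$ on $\H$, $O^{(N)}$ is the sum of its copies on $\H^{\otimes N}$. The operator norm, trace norm and Hilbert-Schmidt norm are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$.

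A {\it $D$-measurement} on $N$ samples has a memory $\C^D$, initially in a fixed pure state. When a sample arrives, an instrument from $\C^D\otimes\H$ to $\C^D$ is applied. It may depend on all earlier outcomes, and the data are the whole record of outcomes. Thus $D$ limits what is carried from one sample to the next; classical memory and the operations within a step are free. We take all outcome sets finite. The Fisher information matrix $J^M_\theta$ of a general positive operator valued measure (POM) $M$ is the limit of those of its finite coarse-grainings. Define
\[
C^D_\theta(G):=\inf\{N\Tr G(J^M_\theta)^{-1}\,|\,N\ge1,\ M\mbox{ is a $D$-measurement on $N$ samples}\}.
\]
The Fisher information of a $1$-measurement is $N$ times that of a randomized measurement of one sample \cite{HM}. Every POM on $N$ samples is a $d^N$-measurement. Hence $C^1_\theta=C_\theta$ and $\inf_DC^D_\theta=C^Q_\theta$.

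For $G=I$, the Holevo bound $C^H$ is the minimum of
\[
h(X):=\Tr Z(X)+\|\Im Z(X)\|_1,\qquad Z(X)_{jk}:=\tr\rho X_jX_k,
\]
over Hermitian $X_1,\dots,X_m$ with $\tr X_j\partial_k\rho=\delta_{jk}$. A minimizer satisfies $\tr\rho X_j=0$. The known equality $C^Q=C^H$ will also follow from Lemma \ref{dual} and Theorem \ref{upper}.

Let $\sigma\ge0$ have eigenvalues $\mu_i$, and let the ranges of $\delta$ and $\delta^*$ lie in its support. For $0\le s\le1$ the equation
\begin{equation}\label{ld}
sL\sigma+(1-s)\sigma L=\delta
\end{equation}
has the solution $L_s(\sigma,\delta)$ with entries $\delta_{ij}/(s\mu_j+(1-s)\mu_i)$ on the support of $\sigma$ and zero elsewhere. Every solution gives the same value of
\[
F_s(\sigma,\delta):=\tr L^*\delta=s\|L\sigma^{1/2}\|_2^2+(1-s)\|L^*\sigma^{1/2}\|_2^2 .
\]

\begin{lem}\label{loss}
Let $\sum_xV_x^*V_x=1$, $\sigma_x=V_x\sigma V_x^*$ and $\delta_x=V_x\delta V_x^*$. Let $L$ solve (\ref{ld}), and put $L_x=L_s(\sigma_x,\delta_x)$. Then
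\begin{align*}
F_s(\sigma,\delta)-\sum_xF_s(\sigma_x,\delta_x)
&=s\sum_x\|(L_xV_x-V_xL)\sigma^{1/2}\|_2^2\\
&\quad+(1-s)\sum_x\|(L_x^*V_x-V_xL^*)\sigma^{1/2}\|_2^2 .
\end{align*}
\end{lem}
\begin{pf}
Expand the squares. The cross terms add up to $-2\Re\sum_x\tr V_x^*L_x^*V_x\delta=-2\sum_xF_s(\sigma_x,\delta_x)$.
\end{pf}

We call this difference the {\it loss}. Taking $V_x$ of rank one shows that $F_s$ dominates the classical Fisher information of any POM. If $\tr\sigma=1$ and $\tr\delta'=0$, the pair $(\sigma\otimes\rho,\delta\otimes\rho+\sigma\otimes\delta')$ has the solution $L_s(\sigma,\delta)\otimes1+1\otimes L_s(\rho,\delta')$, and $F_s$ is additive. For $\xi\in\C^m$ write $\partial_\xi=\sum_j\xi_j\partial_j$.

\begin{lem}\label{dual}
Let $G=I$, and let $X$ minimize $h$. There are an orthonormal basis ${\cal V}$ of $\C^m$ closed under conjugation, numbers $s_v=1-s_{\bar v}\in[0,1]$, and vectors $\xi_v\in\C^m$ such that
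\[
A_v:=\sum_jv_jX_j=L_{s_v}(\rho,\partial_{\xi_v}\rho),\qquad v\in{\cal V}.
\]
Put $f_v(s)=F_s(\rho,\partial_{\xi_v}\rho)$. The Fisher information $J$ of any POM on $N$ samples satisfies $N\Tr J^{-1}\ge C^H$. If $N\Tr J^{-1}\le C^H+\epsilon$, then $\xi_v^*J\xi_v\ge N(f_v(s_v)-\epsilon)$ for every $v$.
\end{lem}
\begin{pf}
We have $h(X)=\max_W\Tr WZ(X)$, where $W=I+iB$ and $B$ is real antisymmetric with $\|B\|\le1$. The function $\Tr WZ(X)$ is convex in $X$ and linear in $W$. By the minimax theorem there is a $W$ for which $X$ minimizes it, with value $C^H$. Stationarity says that $\sum_k(W_{kj}X_k\rho+W_{jk}\rho X_k)$ lies in the span of the derivatives of $\rho$, for each $j$.

Since $W^T=\overline W=2I-W$, there is an orthonormal eigenbasis closed under conjugation, with $Wv=2s_vv$ and $s_{\bar v}=1-s_v$. Multiply the preceding operator by $v_j/2$ and sum over $j$. This gives $s_vA_v\rho+(1-s_v)\rho A_v=\partial_{\xi_v}\rho$ for some $\xi_v$. Write $f_v=f_v(s_v)$. Then $f_v=v^*\xi_v>0$ and $\sum_vf_v=\Tr WZ(X)=C^H$.

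Finally, $f_v^2\le(v^*J^{-1}v)(\xi_v^*J\xi_v)$ and $\xi_v^*J\xi_v\le Nf_v$. Thus $Nv^*J^{-1}v\ge f_v$ for all $v$, and summation gives the first assertion. Under the further hypothesis, $Nv^*J^{-1}v\le f_v+\epsilon$. Hence $\xi_v^*J\xi_v\ge Nf_v^2/(f_v+\epsilon)\ge N(f_v-\epsilon)$.
\end{pf}

\section{The Cram\'er-Rao type bound with finite memory}

This section adapts the two-stage argument of \cite{HM}, so that $C^D_\theta$ has a meaning when $\theta$ is unknown.

\subsection{The lower bound}

Let ${\rm V}_\theta[\hat\theta_n]$ be the mean square error matrix. As in \cite{HM}, $\hat\theta_n$ is {\it asymptotically unbiased} if its mean tends to $\theta$ and the Jacobian $A_n$ of its mean tends to $I$. The classical inequality ${\rm V}_\theta\ge A_nJ^{-1}A_n^T$ and $A_n^TGA_n\ge(1-o(1))G$ show that such an estimator, if based on $D$-measurements, satisfies
\[
\liminf_{n\to\infty}n\Tr G{\rm V}_\theta[\hat\theta_n]\ge C^D_\theta(G).
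\]

\subsection{Regularity condition}

We need one condition, and only in this section.
\begin{itemize}
\item[(R)] $\Theta$ is bounded, and the model extends, with the properties of Section 2, to an injective map on a neighborhood of $\overline\Theta$.
\end{itemize}
By compactness, $\theta\mapsto\rho_\theta$ is then bi-Lipschitz on $\overline\Theta$.

\subsection{Estimator which achieves the bound}

For a $D$-measurement $M$ on $N$ samples, $\phi_M(\theta)=N\Tr G(J^M_\theta)^{-1}$ is continuous with values in $(0,\infty]$. For each rational $t$, the open sets $\{\phi_M<t\}$ cover $\{C^D_\theta<t\}$, and countably many of them suffice. So there is a sequence $M_1,M_2,\dots$ with $\inf_i\phi_{M_i}=C^D_\theta(G)$ on $\overline\Theta$. Take for $M_1$ an informationally complete POM on one sample. For an integer $r$, define the estimator as follows.
\begin{quote}
Apply $M_1$ to $n_0=\lceil n^{2/3}\rceil$ samples and form the linear unbiased estimate of the state. Let $\check\theta\in\overline\Theta$ give the nearest state of the model. Choose $M\in\{M_1,\dots,M_r\}$ minimizing $\phi_M(\check\theta)$, and repeat it as often as the remaining samples allow. With $p_\theta(x)$ its outcome probabilities, let $\hat\theta_n$ be the average of $\check\theta+(J^M_{\check\theta})^{-1}\nabla\log p_{\check\theta}(x)$ over the repetitions.
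\end{quote}

\subsection{Proof of achievability}

\begin{thm}\label{global}
Assume (R). If $r=r(n)$ grows slowly enough, the estimator is asymptotically unbiased and
\[
\lim_{n\to\infty}n\Tr G{\rm V}_\theta[\hat\theta_n]=C^D_\theta(G),\qquad\forall\theta\in\Theta .
\]
If the dimension may be $D_n\to\infty$, however slowly, the limit $C^Q_\theta(G)$ is achieved in the same way.
\end{thm}
\begin{pf}
Fix $r$. The following estimates are uniform in $\theta$. By (R), ${\rm E}\|\check\theta-\theta\|^4=O(n_0^{-2})$. The averaged terms are bounded, because $\phi_M(\check\theta)\le\phi_{M_1}(\check\theta)$ and the states are uniformly positive.

Given $\check\theta$, Taylor's formula shows that the bias is $O(\|\check\theta-\theta\|^2)$ and that its $\theta$-derivative is $O(\|\check\theta-\theta\|)$. The squared bias thus contributes $O(n/n_0^2)=o(1)$ to $n\Tr G{\rm V}_\theta$. The conditional variance contributes $\min_{i\le r}\phi_{M_i}(\check\theta)+O(\|\check\theta-\theta\|)+o(1)$. Hence $n\Tr G{\rm V}_\theta\to\min_{i\le r}\phi_{M_i}(\theta)$ uniformly. The score of the first stage has variance $O(n_0)$, so the derivative of the total bias is $O(n_0^{-1/2})$.

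Now let $r(n)\to\infty$ so slowly that all these errors are at most $1/r(n)$. For the last assertion choose the $M_i$ among measurements of all dimensions, and require also that $M_1,\dots,M_{r(n)}$ be $D_n$-measurements.
\end{pf}

\section{Use of quantum correlation through a small memory}

\subsection{The lower bound}

\begin{thm}\label{gap}
If $C_\theta(G)>C^Q_\theta(G)$, there is a constant $c$, depending on the model, $\theta$ and $G$, such that
\[
C^D_\theta(G)\ge C^Q_\theta(G)+\exp(-c\,4^{D^3}),\qquad\forall D\ge1 .
\]
\end{thm}

The proof extracts from a nearly optimal measurement a POM of small rank whose kernels are nearly invariant under a non-normal operator. We first show that there is no such POM.

\begin{lem}\label{rank}
Let $A$ be a non-normal operator on $\H$. There is an integer $c_0$ with the following property. Let $\ell\ge c_0R^2$, and let $\{M_x\}$ be a POM on $\H^{\otimes\ell}$ whose elements have rank at most $R$. Suppose that
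\begin{equation}\label{inv}
\|M_xA^{(\ell)}u\|\le k_x\|M_x^{1/2}u\|+g_x\|u\|,\qquad\forall u,
\end{equation}
where $k_x,g_x\ge0$, $\sum_xk_x^2\le K$ and $K\ge1$. Then $g:=\sum_xg_x\ge(e^{-c_0\ell^2}/K)^{2^{R+1}}$.
\end{lem}
\begin{pf}
$A$ has either a Jordan chain of length two, or two non-orthogonal eigenvectors with distinct eigenvalues. So it is non-normal on a two-dimensional invariant subspace. Compress the POM to the tensor power of this subspace; (\ref{inv}) is preserved. Replacing $A$ by $aA+b$, we may assume that its eigenvalues are real and $\|A\|\le1$. This multiplies $K$ by $e^{O(\ell)}$ and $g$ by a constant, which $c_0$ will absorb.

The matrix $i(A-A^*)$ is Hermitian, traceless and nonzero. Hence there are a unit vector $w$, $\gamma>0$ and $0<t_0\le1$ with $\|e^{itA}w\|^2\le e^{-\gamma t}$ for $0\le t\le t_0$. Put
\[
{\bf A}=A^{(\ell)},\quad t_1=t_0/R,\quad u_j=e^{ijt_1{\bf A}}w^{\otimes\ell},\quad
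\chi=e^{-\ell^2},\quad\varrho=\chi^2/(32K).
\]
We suppose $g\le(\varrho\chi)^{2^R+1}$ and derive a contradiction.

Call $x$ good if $k_x^2\le8K\tr M_x$ and $g_x\le8g\tr M_x$. The other elements have total trace at most $1/4$. For a good $x$ with $M_x\ne0$, the state $\hat M=M_x/\tr M_x$ satisfies (\ref{inv}) with constants $\sqrt{8K}$ and $8g$.

Put $\mu_0=\chi$ and $\mu_{j+1}=\varrho\mu_j^2$. Then $\mu_R\ge(\varrho\chi)^{2^R}$, so $8g\le\chi\mu_R/2$. The largest eigenvalue of $\hat M$ exceeds $\chi$, so some interval $(\mu_{j+1},\mu_j)$ with $j<R$ contains no eigenvalue. Let $Q$ be the spectral projection for $[\mu_j,1]$. A unit vector $u$ with $Qu=0$ satisfies
\[
\mu_j\|Q{\bf A}u\|\le\sqrt{8K\mu_{j+1}}+8g\le\chi\mu_j .
\]
Thus $\|Q{\bf A}-TQ\|\le\chi$, where $T$ is the compression of ${\bf A}$ to the range of $Q$. By Duhamel's formula, $\|Qe^{it{\bf A}}-e^{itT}Q\|\le\chi e^\ell$ for $0\le t\le1$.

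In a Schur basis, ${\bf A}$ is a real diagonal matrix plus an operator of norm at most $\ell$ which lowers the number of second basis vectors by one. For $|\Im z|\ge1$ the Neumann series terminates, and $\|({\bf A}-z)^{-1}\|\le(\ell+1)\ell^\ell<1/\chi$. A left eigenvector of $T$ is a left eigenvector of ${\bf A}$ up to error $\chi$. So all eigenvalues $z$ of $T$ have $|\Im z|<1$. The Cayley-Hamilton identity $\prod_z(1-e^{-it_1z}e^{it_1T})=0$ therefore reads
\[
1=\sum_{j=1}^Ra_je^{ijt_1T},\qquad\sum_j|a_j|\le4^R .
\]
The vector $u=u_0-\sum_ja_ju_j$ has $\|Qu\|\le4^R\chi e^\ell$ and $\|u\|\le2\cdot4^R$. Hence $\|\hat M^{1/2}u\|\le\|Qu\|+\sqrt\chi\|u\|\le3\cdot4^R\sqrt\chi$, and
\[
\|\hat M^{1/2}u_0\|^2\le2\cdot16^R\sum_{j=1}^R\|\hat M^{1/2}u_j\|^2+18\cdot16^R\chi .
\]
Multiply by $\tr M_x$ and sum over good $x$. We obtain
\[
3/4\le2R\,16^Re^{-\gamma t_0\ell/R}+18\cdot16^R\,2^\ell e^{-\ell^2},
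\]
which is false for $\ell\ge c_0R^2$ when $c_0$ is large.
\end{pf}

\begin{pf}(Theorem \ref{gap})\quad
Take $G=I$ and the objects of Lemma \ref{dual}. If the $X_j$ commuted, measuring them jointly would give $C_\theta=C^H$. So they do not commute.

Let ${\cal A}$ be the complex span of the $A_v$ with $s_v\ge1/2$. Every $X_j$ lies in ${\cal A}+{\cal A}^*$. If all elements of ${\cal A}$ were normal, polarization would give $[A,A'^*]=0$ for $A,A'\in{\cal A}$. Normality would then give $[A,A']=0$, and the $X_j$ would commute. So we can fix a non-normal $A\in{\cal A}$. Below, only $v$ with $s_v\ge1/2$ are used.

Put $R=D^2$ and $\ell=c_0R^2$. Write $a\lesssim b$ for $a\le e^{c\ell}b$, where $c$ depends only on the model and $\theta$. With a large constant $c_1$, define
\[
\lambda_0=1/D,\qquad\eta_r=(\lambda_re^{-c_1\ell^2})^{2^{R+3}},\qquad\lambda_{r+1}=\eta_r^2\lambda_r,
\]
and put $\epsilon=\eta_{D-1}$. The quantity $\ln(1/\lambda_r)+c_1\ell^2$ grows by a factor of at most $2^{R+5}$ at each step, so $\ln(1/\epsilon)=O(4^{D^3})$. It suffices to exclude a $D$-measurement with $N\Tr J^{-1}\le C^H+\epsilon$. Suppose there is one. Refining its outcomes and repeating it, we may assume that each outcome has one Kraus operator and that $\ell$ divides $N$.

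\smallskip
{\it Step 1: a window with small losses.}
Divide the samples into windows of length $\ell$. Choose a window uniformly, and choose the record preceding it with its probability under $\rho$. The memory then has a conditional state $\sigma$. Let $\delta_v$ be the $\xi_v$-derivative of the unnormalized conditional state, divided by the probability of the record. The window acts on $\omega=\sigma\otimes\rho^{\otimes\ell}$ by Kraus operators $V_x$. Let $\Delta(v,s)$ be its loss of $F_s$ in the direction $\xi_v$.

By additivity the losses telescope, and the value of $F_s$ at the end is at least $\xi_v^*J\xi_v$. Since $f_v$ is Lipschitz on $[0,1]$, Lemma \ref{dual} gives
\[
{\rm E}\,\Delta(v,s)\le\ell\,(f_v(s)-f_v(s_v)+\epsilon)\le\ell\,(c|s-s_v|+\epsilon).
\]
For $r<D$ and $1\le k\le D^2$, put $\zeta_k=k\eta_r^2$ and consider the values
\[
s=s_v-\eta_r,\qquad s=\zeta_k/(1+\zeta_k),\qquad s=1/(1+\zeta_k).
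\]
There are $O(D^3)$ pairs $(v,s)$ in all. So we can fix a window and a record for which $\Delta(v,s)\lesssim|s-s_v|+\epsilon$ for all these pairs.

At most $D-1$ eigenvalues of $\sigma$ are smaller than $1/D$. Hence some interval $(\lambda_{r+1},\lambda_r)$ with $r<D$ contains none. Fix this $r$, write $\lambda=\lambda_r$ and $\eta=\eta_r$, and let $P\ne0$ be the spectral projection of $\sigma$ for $[\lambda,1]$.

\smallskip
{\it Step 2: removing the entries which cross the gap.}
Let $u_1,\dots,u_p$, with $p\le D^2$, be the ratios of a positive eigenvalue below the gap to an eigenvalue above it. They are at most $\eta^2$. Fix $v$, put $s_*=s_v-\eta$, and expand in partial fractions:
\begin{equation}\label{filter}
\frac1{s_*b+(1-s_*)a}\prod_{k=1}^p\frac{(a-u_kb)(b-u_ka)}{(a+\zeta_kb)(b+\zeta_ka)}
=\sum_s\frac{\gamma_s}{sb+(1-s)a}.
\end{equation}
The poles are simple, the $\gamma_s$ are real, and $s$ runs over values listed in Step 1. For each $s$, let $e_s^2$ and $\tilde e_s^2$ be the first and second sums of squares in Lemma \ref{loss} for our window. We have the following bounds, in the sense of $\lesssim$:
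\[
\begin{array}{c|ccc}
s&\mbox{coefficient}&e_s&\tilde e_s\\ \hline
s_*&|\gamma_s-1|\lesssim\eta&\eta^{1/2}&1\\
\zeta_k/(1+\zeta_k)&|\gamma_s|\lesssim\eta^2&\eta^{-1}&1\\
1/(1+\zeta_k)&|\gamma_s|\lesssim\eta&1&\eta^{-1}
\end{array}
\]
The last two columns follow from $se_s^2+(1-s)\tilde e_s^2=\Delta(v,s)$, using $s_*\ge1/4$ and $1-s_*\ge\eta$.

For the first coefficient, evaluate the product at $(a,b)=(-s_*,1-s_*)$, where each factor is $1+O(D^2\eta)$. For the other two, evaluate the residues at $(-\zeta_k,1)$ and $(1,-\zeta_k)$. Each contains the factor
\[
\frac{\prod_j(\zeta_k+u_j)}{\prod_{j\ne k}|\zeta_j-\zeta_k|}\le(k+1)^p\eta^2\lesssim\eta^2 .
\]
The remaining factors are $O(1)$ at the first point and $O(1/\eta)$ at the second.

Put $Y=\sum_s\gamma_sL_s(\sigma,\delta_v)$, and let $Y_x$ be the same combination for the output of $V_x$. The function (\ref{filter}) vanishes on pairs of positive eigenvalues from opposite sides of the gap. Therefore $Y$ commutes with $P$. The same combination for one sample differs from $A_v$ by $\lesssim\eta$, since $L_s(\rho,\partial_{\xi_v}\rho)$ is Lipschitz in $s$.

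Now restrict $V_x$ to $P\C^D\otimes\H^{\otimes\ell}$, where $\omega\ge\lambda e^{-c\ell}$. With $S=Y\otimes1+1\otimes A_v^{(\ell)}$ on this space, the table gives
\begin{align}
E_x&:=Y_xV_x-V_xS,&\sum_x\|E_x\|_2^2&\lesssim\eta/\lambda,\label{e1}\\
\tilde E_x&:=Y_x^*V_x-V_xS^*,&\sum_x\|\tilde E_x\|_2^2&\lesssim1/\lambda.\label{e2}
\end{align}
Neither $P$ nor $V_x$ depends on $v$. Taking a linear combination, we may therefore replace $A_v$ by $A$ in (\ref{e1}) and (\ref{e2}).

\smallskip
{\it Step 3: tracing out the memory.}
The definitions give
\[
V_x^*V_xS=SV_x^*V_x+\tilde E_x^*V_x-V_x^*E_x .
\]
Let $M_x$ be the normalized partial trace of $V_x^*V_x$ over $P\C^D$. These operators form a POM on $\H^{\otimes\ell}$, and their ranks are at most $D^2$. The commutator with $Y\otimes1$ has partial trace zero, whatever the size of $Y$. By the Schwarz inequality, (\ref{inv}) holds with
\[
k_x=\|A^{(\ell)}\|\,\|M_x\|^{1/2}+\|\tilde E_x\|_2,\qquad g_x=\|V_x\|_2\|E_x\|_2 .
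\]
Thus $\sum_xk_x^2\lesssim1/\lambda$ and $\sum_xg_x\lesssim\sqrt{\eta/\lambda}$. Lemma \ref{rank} requires
\[
(\lambda e^{-c\ell^2})^{2^{R+1}}\le e^{c\ell}\lambda^{-1/2}(\lambda e^{-c_1\ell^2})^{2^{R+2}},
\]
with $c$ independent of $c_1$. This is false for large $c_1$.
\end{pf}

\subsection{Measurement which approaches the bound}\label{meas}

Let $\rho=\sum_ip_i|i\rangle\langle i|$ with $p_1>\dots>p_d$. For each of the $\kappa$ pairs $\alpha=(i,j)$ with $i<j$, put
\[
\beta_\alpha=\ln(p_i/p_j),\qquad b_\alpha=\frac{|i\rangle\langle j|}{\sqrt{p_i-p_j}},\qquad\nu_\alpha=\frac1{e^{\beta_\alpha}-1}.
\]
Then $\tr\rho b_\alpha=\tr\rho b_\alpha b_\gamma=0$, and
\begin{equation}\label{two}
\tr\rho b_\alpha b_\gamma^*=(\nu_\alpha+1)\delta_{\alpha\gamma},\qquad\tr\rho b_\gamma^*b_\alpha=\nu_\alpha\delta_{\alpha\gamma}.
\end{equation}
Take $\kappa$ oscillators with annihilation operators $\hat a_\alpha$ and number states $|\n\rangle$. For $E\ge1$, the memory is the span of the $|\n\rangle$ with $\beta\cdot\n\le E$. Its dimension is
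\begin{equation}\label{vol}
D(E)=\Omega_\rho E^\kappa(1+O(1/E)),\qquad\Omega_\rho:=\Bigl(\kappa!\prod_\alpha\beta_\alpha\Bigr)^{-1}.
\end{equation}
Let $a_\alpha$ be the restriction of $\hat a_\alpha$ to the memory. Let $\tau$ be the memory state with weights proportional to $e^{-\beta\cdot\n}$, and put $H=\sum_\alpha(a_\alpha^*\otimes b_\alpha-a_\alpha\otimes b_\alpha^*)$.
\begin{quote}
Prepare the memory in $\tau$. Let the $k$-th sample interact with it by the unitary $U_k=\exp(H/\sqrt k)$. Then measure that sample in the basis $\{|i\rangle\}$ and record the outcome $i_k$. After $N$ samples, apply a final POM to the memory.
\end{quote}
Only the final POM depends on $G$ and on the derivatives of the model. The operator $H$ commutes exactly with $\tau\otimes\rho$. So, under $\rho$, the outcomes $i_k$ are independent with law $(p_i)$, and the memory remains in $\tau$, independently of them.

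\subsection{Proof of the rate}

\begin{prop}\label{acq}
Put $\Lambda=2+E/\min_\alpha\beta_\alpha$. There is a constant $c$, depending only on $d$ and a lower bound for $p_d$, with the following property. If $\chi:=c\Lambda^c(e^{-E}+N^{-1/2})\le1$, then for every model through $\rho$ and every $G$, some final POM gives
\[
N\Tr GJ^{-1}\le(1+\chi)C^H_\theta(G).
\]
\end{prop}
\begin{pf}
Write $O^*(t)$ for a quantity bounded by $c\Lambda^ct$, with $c$ as in the statement. The norms of $a_\alpha$, $b_\alpha$ and $H$, and also $D(E)$, are $O^*(1)$. Perturb $\rho$ in a traceless Hermitian direction $\dot\rho$ with $\|\dot\rho\|\le1$. Let $\dot\sigma_k$ be the derivative of the memory state after $k$ steps, averaged over the record.

Put $\omega=\tau\otimes\rho$ and $S=1\otimes\rho^{-1/2}\dot\rho\rho^{-1/2}$. Since $U_k$ commutes with $\omega$,
\[
\dot\sigma_k=\tr_\H U_k(\dot\sigma_{k-1}\otimes\rho)U_k^*+\tr_\H\omega^{1/2}(U_kSU_k^*-S)\omega^{1/2}.
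\]
The first map is positive and fixes $\tau$, while $\|U_kSU_k^*-S\|=O^*(k^{-1/2})$. By induction,
\begin{equation}\label{order}
\pm\dot\sigma_k\le O^*(\sqrt k)\,\tau .
\end{equation}

Let $\Pi$ project on the memory states with $\beta\cdot\n>E-2\max_\alpha\beta_\alpha$. Then $\tr\tau\Pi=O^*(e^{-E})$. Call $B$ an {\it edge term} if $B=\Pi B\Pi$ and $\|B\|=O^*(1)$. By (\ref{order}), an edge term satisfies
\[
\tr\tau B=O^*(e^{-E}),\qquad\tr\dot\sigma_kB=O^*(\sqrt k\,e^{-E}).
\]
We have $[a_\alpha,a_\gamma]=0$ and $[a_\alpha,a_\gamma^*]=\delta_{\alpha\gamma}+B_{\alpha\gamma}$. Here $B_{\alpha\gamma}$ is supported, on both sides, on energies above $E-\max_\alpha\beta_\alpha$. So it is an edge term, and remains one after multiplication by one $a$ or $a^*$. With (\ref{two}) this gives
\begin{align*}
[a_\alpha\otimes1,H]&=1\otimes b_\alpha+\sum_\gamma B_{\alpha\gamma}\otimes b_\gamma,\\
\tr_\H(1\otimes\rho)[[a_\alpha\otimes1,H],H]&=-a_\alpha+\mbox{an edge term}.
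\end{align*}
Put $t_k=\tr\dot\sigma_ka_\alpha$. It is the trace of $U_k^*(a_\alpha\otimes1)U_k$ against $\dot\sigma_{k-1}\otimes\rho+\tau\otimes\dot\rho$. Expand in $k^{-1/2}$, to second order for the first summand and to first order for the second. The result is
\[
t_k=\Bigl(1-\frac1{2k}\Bigr)t_{k-1}+\frac{\tr\dot\rho\,b_\alpha}{\sqrt k}+O^*\Bigl(\frac{e^{-E}}{\sqrt k}+\frac1k\Bigr).
\]
Multiply by $\sqrt k$, use $\sqrt k(1-1/2k)=\sqrt{k-1}+O(k^{-3/2})$, and sum over $k$:
\begin{equation}\label{resp}
t_N/\sqrt N=\tr\dot\rho\,b_\alpha+O^*(e^{-E}+N^{-1/2}).
\end{equation}
For a diagonal $X^0=\sum_ix_i|i\rangle\langle i|$ of norm at most one, $\tr_\H(1\otimes\rho)[1\otimes X^0,H]=0$. The same expansion and (\ref{order}) then show that the derivative of the mean of $x_{i_k}$ is $\tr\dot\rho X^0+O^*(k^{-1/2})$.

Write a Hermitian $X$ with $\tr\rho X=0$ as $X^0+\sum_\alpha(z_\alpha b_\alpha+\bar z_\alpha b_\alpha^*)$, and define
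\[
Q(X)=\sum_\alpha(z_\alpha\hat a_\alpha+\bar z_\alpha\hat a_\alpha^*),\qquad
T(X)=\frac1N\sum_kx_{i_k}+\frac{Q(X)}{\sqrt N}.
\]
The mean of $T(X)$ is zero under $\rho$. Its derivative is $\tr\dot\rho\,{\cal R}(X)$ for a linear map ${\cal R}$ on these centered operators. By (\ref{resp}) and the estimate after it, ${\cal R}$ differs from the identity by $O^*(e^{-E}+N^{-1/2})$ in the norm $\|X\rho^{1/2}\|_2$. In particular it is invertible when $c$ is large.

Now take $G=I$ and a minimizer $X$ of $h$. Put $\tilde X_j={\cal R}^{-1}X_j$ and $\tilde Z=Z(\tilde X)$. The matrix $Z(X)$ is the Gram matrix of the $X_j\rho^{1/2}$, so
\[
\|\tilde Z-Z(X)\|_1=O^*(e^{-E}+N^{-1/2})\Tr Z(X).
\]
Hence $h(\tilde X)\le(1+\chi/2)C^H$ for a suitable $c$.

By (\ref{two}), $[Q(\tilde X_j),Q(\tilde X_k)]=2i\Im\tilde Z_{jk}$. Factor the nonnegative matrix $|\Im\tilde Z|-i\Im\tilde Z$ as $(\sum_\gamma y_{j\gamma}\bar y_{k\gamma})$. Take auxiliary oscillators $\hat c_\gamma$ in the vacuum, and add $\sum_\gamma(y_{j\gamma}\hat c_\gamma+\bar y_{j\gamma}\hat c_\gamma^*)$ to $Q(\tilde X_j)$. The resulting quadratures commute, and their joint measurement defines a POM on the memory.

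Use its outcomes in $T(\tilde X_j)$ and add $\theta^j$. This estimator is locally unbiased. The state $\tau$ is diagonal, and its mean occupation numbers are at most $\nu_\alpha$, because each is conditionally a truncated geometric variable. Since the memory is independent of the record, $N$ times the total variance is at most $\Tr\tilde Z+\|\Im\tilde Z\|_1=h(\tilde X)$. The classical Cram\'er-Rao inequality, followed by a fine coarse-graining, completes the proof.
\end{pf}

\begin{thm}\label{upper}
If $\rho_\theta$ has simple spectrum, then as $D\to\infty$,
\[
C^D_\theta(G)-C^Q_\theta(G)\le\exp\bigl\{-(1-o(1))(D/\Omega_\rho)^{1/\kappa}\bigr\}.
\]
For an arbitrary spectrum the difference is $O(D^{-1/\kappa}\ln D)$.
\end{thm}
\begin{pf}
By Lemma \ref{dual}, $C^Q\ge C^H$, so it suffices to bound $C^D-C^H$. For the first assertion, let $N\to\infty$ in Proposition \ref{acq} and use (\ref{vol}).

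For the second, order an eigenbasis of $\rho$ by nonincreasing eigenvalues. Let $\rho'$ be diagonal in it, with strictly decreasing entries. On arrival, replace each sample by $\rho'$ with probability $\eta$. The new model has $\min_\alpha\beta_\alpha\ge\eta/c$, and its smallest eigenvalue stays bounded below. Centering the $X_j/(1-\eta)$ shows that its Holevo bound is at most $C^H+O(\eta)$.

Take $E=c'\ln(1/\eta)$ with $c'$ large, and then $N$ large. Proposition \ref{acq} gives excess $O(\eta)$ with dimension at most $\Lambda^\kappa=O((\eta^{-1}\ln(1/\eta))^\kappa)$. Choose $\eta$ to be a large multiple of $D^{-1/\kappa}\ln D$.
\end{pf}

For a simple spectrum, Proposition \ref{acq} also shows that excess $\epsilon$ is reached with $N=\epsilon^{-2}(\ln(1/\epsilon))^{O(1)}$ samples per repetition.

\section{Weight given after the samples}

In this section the model consists of all strictly positive states, and we work at a fixed $\rho$ with simple spectrum. Consider any instrument from $\H^{\otimes N}$ to $\C^D$, sequential or not. Call it {\it $\epsilon$-sufficient} if, for every $G>0$, it can be followed by a POM, chosen from $G$ and its outcome, so that $N\Tr GJ^{-1}\le(1+\epsilon)C^H_\theta(G)$. Let $D^*(\epsilon)$ be the least $D$ for which such instruments exist for arbitrarily large $N$.

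\begin{thm}\label{weyl}
As $\epsilon\to0$,
\[
D^*(\epsilon)=\Omega_\rho\,(\ln(1/\epsilon))^\kappa\Bigl(1+O\Bigl(\frac{\ln\ln(1/\epsilon)}{\ln(1/\epsilon)}\Bigr)\Bigr).
\]
The sequential measurement of Section \ref{meas} achieves this dimension.
\end{thm}
\begin{pf}
For the upper bound, take $E=\ln(1/\epsilon)+c\ln\ln(1/\epsilon)$ in Proposition \ref{acq}. For the lower bound, let an $\epsilon$-sufficient instrument be given, and refine it into Kraus operators $V_x$. Constants below depend only on $\rho$.

\smallskip
{\it Step 1: approximate intertwining.}
In the full model the centered $X_j$ are unique, and every centered Hermitian $X$ is $\sum_jv_jX_j$ for a real $v$. Choose $\xi$ with $\partial_\xi\rho=(X\rho+\rho X)/2$, and put $f=\tr\rho X^2=v^T\xi$. As $G\to vv^T$ from above, $C^H_\theta(G)\to f$. Since $f^2\le(v^TJ^{-1}v)(\xi^TJ\xi)$, the output of the instrument retains $F_{1/2}\ge Nf/(1+\epsilon)$ in this direction. Its loss is therefore at most $\epsilon Nf$.

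Apply Lemma \ref{loss} to the real and imaginary parts of $b_\alpha$. Put $B_\alpha=b_\alpha^{(N)}/\sqrt N$ and $\Psi_x=V_x(\rho^{\otimes N})^{1/2}$, and use $b_\alpha\rho^{1/2}=e^{-\beta_\alpha/2}\rho^{1/2}b_\alpha$. We obtain operators $y_{\alpha x}$ on $\C^D$ such that
\begin{equation}\label{kms}
y_{\alpha x}\Psi_x=e^{-\beta_\alpha/2}\Psi_xB_\alpha+{\cal E}_{\alpha x},\qquad
y_{\alpha x}^*\Psi_x=e^{\beta_\alpha/2}\Psi_xB_\alpha^*+\tilde{\cal E}_{\alpha x},
\end{equation}
where the squared Hilbert-Schmidt norms of all the errors add up to $O(\epsilon)$.

\smallskip
{\it Step 2: a vacuum vector.}
Let $\Pi_N$ project on the span of the highest weight vectors in $\H^{\otimes N}$ whose weights $(N_i)$ satisfy $|N_i-Np_i|\le N^{2/3}$ for all $i$. These vectors are annihilated by every $B_\alpha$.

By the Poincar\'e-Birkhoff-Witt theorem, an irreducible $GL(d)$-component is spanned by ordered monomials in the $B_\alpha^*$ applied to its highest weight vector. The monomial of degree $\n$ multiplies the eigenvalue of $\rho^{\otimes N}$ by $e^{-\beta\cdot\n}$. So the highest weight vector carries at least the fraction $\prod_\alpha(1-e^{-\beta_\alpha})$ of the probability of its component. The excluded weights have vanishing probability by Chebyshev's inequality. Hence $\sum_x\|\Psi_x\Pi_N\|_2^2=\tr\rho^{\otimes N}\Pi_N$ is bounded below for large $N$.

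Consequently there is an $x$ with $\Psi_x\Pi_N\ne0$ for which both $\|\Psi_x\|_2^2$ and $\epsilon^{-1}$ times the squared errors are $O(\|\Psi_x\Pi_N\|_2^2)$. Fix it and drop the index. As $\Psi$ has rank at most $D$, some unit vector $w$ in the range of $\Pi_N$ has $\|\Psi w\|^2\ge\|\Psi\Pi_N\|_2^2/D$. Rescale $\Psi$ so that $\|\Psi w\|=1$. Then $\|\Psi\|=O(\sqrt D)$, and the errors in (\ref{kms}) are $O(\sqrt{\epsilon D})$.

Suppose first that $w$ has a single weight. On a word of bounded length in the $B_\alpha,B_\alpha^*$ applied to $w$, the commutator $[B_\alpha,B_\alpha^*]$ acts as a scalar $1+O(N^{-1/3})$. For $\alpha\ne\gamma$, $[B_\alpha,B_\gamma^*]$ is $O(N^{-1/2})$ times a single letter. Move the rightmost annihilator of a word to the right and use induction on the length. This shows that the expectation of each word in $w$ tends to its value in the Fock vacuum, uniformly in $w$. Different highest weights generate orthogonal subrepresentations, so the same holds for our $w$.

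Put $w_\n=\prod_\alpha(B_\alpha^*)^{n_\alpha}w/\sqrt{n_\alpha!}$, in a fixed order. For fixed $\n$ it follows that $\|w_\n\|\to1$ and, in norm,
\[
B_\alpha^*w_\n-\sqrt{n_\alpha+1}\,w_{\n+\alpha}\to0,\qquad B_\alpha w_\n-\sqrt{n_\alpha}\,w_{\n-\alpha}\to0 .
\]
Here $\n\pm\alpha$ changes the entry $n_\alpha$ by one.

\smallskip
{\it Step 3: counting independent vectors.}
Fix $E\ge1$, and put $\psi_\n=e^{\beta\cdot\n/2}\Psi w_\n\in\C^D$ and $\vartheta=\sqrt{\epsilon De^E}$. For $\beta\cdot\n\le E$ and $N$ large, (\ref{kms}) gives
\[
y_\alpha^*\psi_\n=\sqrt{n_\alpha+1}\,\psi_{\n+\alpha}+O(\vartheta),\qquad
y_\alpha\psi_\n=\sqrt{n_\alpha}\,\psi_{\n-\alpha}+O(\vartheta).
\]
Let $\Gamma\ge1$ be the largest norm of these $D(E)$ vectors. Moving $y_\alpha^*$ across the inner product, we find for $n_\alpha\ge1$
\[
\sqrt{n_\alpha}\,\langle\psi_\n,\psi_{\n'}\rangle=\sqrt{n'_\alpha}\,\langle\psi_{\n-\alpha},\psi_{\n'-\alpha}\rangle+O(\vartheta\Gamma).
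\]
If $\n=\n'$, iterate down to $\|\psi_0\|^2=1$. Otherwise we may assume $n_\alpha>n'_\alpha$ for some $\alpha$, and $n'_\alpha+1$ iterations end with the coefficient zero. In both cases there are $O(E)$ steps, with multipliers at most one. Therefore
\[
|\langle\psi_\n,\psi_{\n'}\rangle-\delta_{\n\n'}|\le cE\vartheta\Gamma .
\]
If $2cE\vartheta D(E)<1$, the diagonal case gives $\Gamma\le2$. The Gram matrix is then strictly diagonally dominant, and so $D\ge D(E)$.

Take $E=\ln(1/\epsilon)-(3\kappa+3)\ln\ln(1/\epsilon)$. If $D<D(E)$, then
\[
(E\vartheta D(E))^2=O(\epsilon e^EE^{3\kappa+2})\to0,
\]
which is a contradiction for small $\epsilon$. Hence $D\ge D(E)$, and (\ref{vol}) gives the theorem.
\end{pf}

\end{document}
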